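\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Analysis of Sensitivity Sampling with Predictions for $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Sensitivity Sampling with Predictions}
\institute{}
\maketitle

\begin{abstract}
We consider coresets for Euclidean $k$-means built by sensitivity sampling. Bansal et al.\ showed that $\widetilde O(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2}))$ samples suffice, which is optimal. Boldrin and Vandin extended this bound to sampling probabilities computed from inaccurate predicted centers. Both proofs classify clusters and solutions in several nested ways, and balance net size against variance within each class.

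We give a short, self-contained proof of the theorem of Boldrin and Vandin that uses neither these classes nor nets. It rests on one observation. If a candidate solution is enlarged by the roughly $\min(\sqrt k,\varepsilon^{-2})$ predicted centers that it serves worst, then every relevant sample carries a small share of the cost. The proof applies to predictions of any quality, and needs only two of the four terms of the sampling distribution.
\end{abstract}

\section{Introduction}

Clustering is among the basic tools of data analysis, and $k$-means is its most common formulation. The input is a finite set $P\subset\R^d$. One seeks a set $S$ of $k$ \emph{centers} minimizing $\cost(P,S)$, the total squared distance from the points to their closest centers. On large inputs it pays to first replace $P$ by a \emph{coreset}, a small weighted subset on which every $S$ has almost the same cost as on $P$.

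The standard way to obtain a coreset is \emph{sensitivity sampling}~\cite{LS10,FL11}. It draws points independently, with probabilities read off a rough clustering $A$, and weights them by their inverse probabilities. The set $A$ is an $(\alpha,\beta)$ \emph{bi-criteria approximation}: it has at most $\beta k$ centers, and its cost is at most $\alpha$ times the optimum for $k$ centers. For a constant-factor approximation $A$, Bansal et al.~\cite{BCPSS24} proved that $\widetilde O(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2}))$ samples give relative error $\varepsilon$.\footnote{$\widetilde O(x)$ stands for $O(x\log^c x)$ with $c$ an absolute constant.}

Boldrin and Vandin~\cite{BV26} proposed to receive $A$ as a \emph{prediction}, for instance from an earlier snapshot of the data. Their main theorem states that the same sample size suffices when $\alpha$ and $\beta$ are polylogarithmic. The algorithm takes three lines, but its analysis is long. It works through rings, far and close clusters, low-cost and high-cost clusters, bands, types and interaction numbers, and it imports the construction of its nets from~\cite{BCPSS24}. This suggests the following question.

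\smallskip
\emph{Question 1. Can the optimal bound for sensitivity sampling be proved for all clusters and all solutions at once, without classifying them?}

\smallskip
\textit{Our Contributions.} We show that it can. More precisely:
\begin{itemize}
\item We prove the coreset-size theorem of~\cite{BV26}, and with it the worst-case bound of~\cite{BCPSS24}, by bounding a single Gaussian process. Both terms of $\min(\sqrt k,\varepsilon^{-2})$ come from one inequality on the weights (Lemma~\ref{lem:heavy}).
\item We do not discretize centers or costs. We approximate cost vectors by unions of linear subspaces, which are invariant under scaling, so no distance scales have to be tracked. The only results we quote are two textbook facts: symmetrization and a count of sign patterns.
\item We obtain a slightly stronger statement (Theorem~\ref{thm:main}). It has no restriction on $\alpha$ and $\beta$, its leading term grows with $\sqrt\beta$ in place of $\beta$, and it also covers a simpler sampling distribution.
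\end{itemize}

\section{Preliminaries}

For $p\in\R^d$ and $S\subset\R^d$, let $\dist(p,S)=\min_{s\in S}\|p-s\|$ and $\cost(p,S)=\dist(p,S)^2$. We put $\cost(P,S)=\sum_{p\in P}\cost(p,S)$, and write $\OPT_k(P)$ for its minimum over sets of $k$ centers. For a multiset $\Omega=\{q_1,\dots,q_m\}$ of points of $P$ with weights $w_{q_i}$, we put $\cost_\Omega(P,S)=\sum_i w_{q_i}\cost(q_i,S)$. All constants hidden by $O(\cdot)$ are absolute.

\begin{definition}[Coreset]
Let $\varepsilon\in(0,1)$. The weighted multiset $\Omega$ is an $\varepsilon$-\emph{coreset} of size $m$ for $P$ if every set $S\subset\R^d$ of $k$ centers satisfies
\[
|\cost_\Omega(P,S)-\cost(P,S)|\le\varepsilon\cost(P,S).
\]
\end{definition}

\section{Related Work}

We discuss only work on the size of Euclidean $k$-means coresets, and the sources of the ideas that we use.

Sensitivity sampling originates in~\cite{LS10,FL11}. The bound $\widetilde O(k\varepsilon^{-4})$ was first reached by another algorithm, \emph{group sampling}~\cite{CSS21}. Chaining entered the subject in~\cite{CLSS22}, and led to the bound $\widetilde O(k^{3/2}\varepsilon^{-2})$ for group sampling~\cite{CLSSS22,HLW24}. Both bounds were then proved for sensitivity sampling~\cite{BCPSS24} and for predicted centers~\cite{BV26}. A matching lower bound was given in~\cite{HLW24} for $\varepsilon\gtrsim k^{-1/4}$, and recently in~\cite{HHLX26} for all $\varepsilon$. Recent work on distributional clustering~\cite{HHX26} still derives the two terms of the minimum from separate coverings.

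The closest argument to ours is that of Cohen-Addad et al.~\cite{CLSSS22}, and we take two ideas from it. The first is to project each center on the span of a few greedily chosen points (Lemma~5 of their arXiv version). The second is to put centers of $A$ into that span. Our Lemma~\ref{lem:approx} is a version of this construction. Their analysis applies after the input has been reduced to groups in which all clusters, and all points of a cluster, have comparable cost. It then splits the clusters into types, quotes~\cite{CLSS22} for the extreme types, and uses the better of two nets for each remaining type. We put a prescribed number of centers into the span, chosen by their contribution to the cost. This choice works for the whole input, with no groups or types.

Subtracting from the cost of a point the cost of its center in $A$, and neglecting the difference when the two are relatively close, goes back to~\cite{FL11}; see also~\cite{HLW24}. The point-by-point cutoff that we use appears in~\cite{HHLX26} for doubling metrics. Counting Voronoi partitions by sign patterns is classical~\cite{IKI94}, and Gaussian widths of unions of subspaces are standard in sparse recovery (e.g.,~\cite{RRN12}).

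\section{Sensitivity Sampling with Predictions}

Alg.~\ref{alg} is the algorithm of~\cite{BV26}. It uses the distribution of~\cite{BCPSS24}, with the set $A$ given as input.\footnote{If some cluster is empty or has cost zero, read $0/0$ as $0$ and rescale the probabilities to sum to one. The rescaling can only increase them.}

\begin{algorithm}[htbp]
\caption{Sensitivity sampling with predictions~\cite{BV26}}\label{alg}
\KwIn{dataset $P$; sample size $m$; predicted centers $A=\{a_1,\dots,a_{k'}\}$.}
Assign each point to a closest center of $A$. Let $C_j$ be the cluster of $a_j$, and let $\Delta_j=\cost(C_j,A)/|C_j|$\;
For $p\in C_j$, set $\mathbb P[p]=\frac14\Big(\frac1{k'|C_j|}+\frac{\cost(p,A)}{k'\cost(C_j,A)}+\frac{\cost(p,A)}{\cost(P,A)}+\frac{\Delta_j}{\cost(P,A)}\Big)$ and $w_p=1/(m\,\mathbb P[p])$\;
Draw $q_1,\dots,q_m$ independently from $\mathbb P$, and return $\Omega=\{q_1,\dots,q_m\}$ with weights $w_{q_1},\dots,w_{q_m}$\;
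\end{algorithm}

The result that we reprove is the following.\footnote{A second result of~\cite{BV26} says that good centers for one snapshot are good for the next. It is independent of this one and follows quickly from known generalization bounds, so we do not revisit it.}

\begin{theorem}[Theorem 2 of Boldrin and Vandin~\cite{BV26}]\label{thm:bv}
Suppose that $\cost(P,A)\le\alpha\OPT_k(P)$ and $k\le|A|\le\beta k$, where $\alpha$ and $\beta$ are at most polylogarithmic in $k/\varepsilon$. With
\[
m=\widetilde O\big(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2})\cdot\beta\max(1,\alpha^2)\big)=\widetilde O\big(k\varepsilon^{-2}\min(\sqrt k,\varepsilon^{-2})\big)
\]
samples, Alg.~\ref{alg} returns an $\varepsilon$-coreset with constant probability.
\end{theorem}

\subsection{Analysis}

We state our bound, explain where it comes from, and compare the proof with the earlier ones. The complete proof is in the Appendix.

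\smallskip
\emph{Coreset Size.} We use only the first and third terms of $\mathbb P[p]$. They give, for every $p\in C_j$,
\begin{equation}\label{eq:weights}
w_p\le\frac{4k'|C_j|}{m}
\qquad\text{and}\qquad
w_p\cost(p,A)\le\frac{4\cost(P,A)}{m}.
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and let $A$ be a set of $k'\ge k$ centers with $\cost(P,A)\le\alpha\OPT_k(P)$. If $m\ge3$ and
\begin{equation}\label{eq:m}
\frac{m}{\ln^3m}\ \ge\ c_0\,\frac{\max(1,\alpha^2)}{\delta^2\varepsilon^2}\,\Big(k\min\big(\sqrt{k'},\varepsilon^{-2}\big)+k'\Big),
\end{equation}
then Alg.~\ref{alg} returns an $\varepsilon$-coreset with probability at least $1-\delta$. The same holds for any distribution $\mathbb P$ whose weights $w_p=1/(m\,\mathbb P[p])$ satisfy~\eqref{eq:weights}.
\end{theorem}

For $k'\le\beta k$, the last factor in~\eqref{eq:m} is at most $2\beta k\min(\sqrt k,\varepsilon^{-2})$. Moreover, an inequality $m/\ln^3m\ge M$ with $M\ge 2$ holds once $m$ exceeds a constant times $M\ln^3M$. Taking $\delta$ constant therefore gives Theorem~\ref{thm:bv}.

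\smallskip
\emph{Idea of the Proof.} Think of $k'=k$ and $\alpha=O(1)$, and scale a solution $S$ to have cost $1$. The sample preserves cluster sizes, so we may subtract $\cost(a_j,S)$ from the cost of each point of $C_j$. We drop the residuals that are negligible compared with the cost of their point. The remaining weighted residuals form a vector in $\R^m$ of squared norm $O(1/m)$.

Let $H$ consist of the $T$ centers $a_j$ with the largest values of $|C_j|\cost(a_j,S)$. With respect to $S\cup H$, each remaining sample has weighted cost $O(\min(k/T,\varepsilon^{-2})/m)$. For $T\approx\min(\sqrt k,\varepsilon^{-2})$ this is $O(T/m)$. Now let $D\ge T$, and project each center of $S$ on a flat through $H$ and $O(D)$ further points. This describes the residual vector by $O(kD)$ parameters, with squared error $O(T/(Dm))$. The product of these two quantities is $O(kT/m)$ for every $D$. Summing over $D=T,2T,4T,\dots$ bounds the sampling error by $\sqrt{kT/m}$, up to logarithms.

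\smallskip
\emph{Comparison with Bansal et al.\ and with Boldrin and Vandin.} Like the earlier proofs, ours symmetrizes and then uses a telescoping sum. Table~\ref{tab} lists what changes around these two steps.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}p{2.4cm}@{\quad}p{5.1cm}@{\quad}p{3.8cm}@{}}
Step & Proofs in~\cite{BCPSS24,BV26} & This work\\
\toprule
Properties of $\Omega$ & cluster sizes, ring sizes and cluster costs, with separate bounds if they fail & cluster sizes, in expectation\\
Far points & decomposition into rings & one pointwise inequality\\
Close points & low-cost clusters, then one process per band, type and interaction class & one process\\
Approximation & two net-size bounds, traded against two variance bounds & one projection lemma and one count of subspaces\\
\bottomrule
\end{tabular}
\smallskip
\caption{The steps of the earlier analyses and of ours.}\label{tab}
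\end{table}

\section{Conclusion}

We gave a short proof that sensitivity sampling from predicted centers yields $k$-means coresets of optimal size, up to logarithmic factors. In this proof the factor $\sqrt k$ has a simple meaning. It balances the $T$ clusters whose centers are treated exactly against the share $k/(Tm)$ of the cost that a sample from any other cluster can carry. We did not optimize the factor $\ln^3m$ or the dependence on $\alpha$ and $\delta$. It would be interesting to know whether the bound of~\cite{BCPSS24} for stable instances has an equally short proof.

\appendix

\section{Facts and Properties}

We quote two standard facts. The second is the Sauer--Shelah lemma for halfspaces through the origin. Throughout, $g$ is a standard Gaussian vector in $\R^m$, independent of the sample.

\medskip\noindent
\textbf{Fact 1 (Symmetrization~\cite[Chapters 4 and 6]{LT91}).}
\emph{Let $q_1,\dots,q_m$ be i.i.d.\ in a finite set, and let $\{\phi_S\}$ be a uniformly bounded family of real functions on that set. Then}
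\[
\E\sup_S\Big|\sum_i\big(\phi_S(q_i)-\E\phi_S(q_i)\big)\Big|\le\sqrt{2\pi}\;\E\sup_S\Big|\sum_ig_i\phi_S(q_i)\Big|.
\]

\noindent
\textbf{Fact 2 (Sign patterns~\cite[Chapters 6 and 9]{SB14}).}
\emph{Let $\lambda_1,\dots,\lambda_n$ be linear forms on $\R^t$. As $\xi$ ranges over $\R^t$, the set $\{i:\lambda_i(\xi)\ge0\}$ takes at most $(n+1)^t$ values.}

\subsection{Properties of Coresets}

Besides~\eqref{eq:weights}, we only need that $\Omega$ preserves cluster sizes. Let $W_j=\sum_{i:\,q_i\in C_j}w_{q_i}$, and let $\eta=\max_j\big|W_j/|C_j|-1\big|$, the maximum being over nonempty clusters.

\begin{lemma}[Cluster Sizes]\label{lem:size}
If $m\ge4k'\ln(2k')$, then $\E\eta\le4\sqrt{k'\ln(2k')/m}\le2$.
\end{lemma}
\begin{proof}
Let $b=4k'/m$. By~\eqref{eq:weights}, $W_j/|C_j|$ is a sum of $m$ independent variables $X_i\in[0,b]$, each of mean $1/m$. For $|\lambda|\le1/b$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\E e^{\lambda X_i}\le e^{(\lambda+\lambda^2b)/m}$. Hence $\E e^{\lambda(W_j/|C_j|-1)}\le e^{\lambda^2b}$. Summing over $j$ and both signs, Jensen's inequality gives $e^{\lambda\E\eta}\le2k'e^{\lambda^2b}$ for $0<\lambda\le1/b$. Take $\lambda=\sqrt{\ln(2k')/b}$. \qed
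\end{proof}

\section{Analysis: Coreset-Size Bound}

This section proves Theorem~\ref{thm:main}. We may assume $\alpha\ge1$. For $c_0$ large, \eqref{eq:m} implies $m\ge4k'\ln(2k')$, and in particular $k\le k'\le m$. Set
\[
\theta=\varepsilon/10,\qquad T=\big\lceil\min(\sqrt{k'},\theta^{-2})\big\rceil .
\]
Then $T\le k'$. Since $T\ge\sqrt{k'}$ or $T\ge\theta^{-2}$, we also have
\begin{equation}\label{eq:T}
\min(k'/T,\ \theta^{-2})\le T.
\end{equation}

Let $S$ be a set of $k$ centers. For $p\in C_j$ write $x_p=\|p-a_j\|$ and $r_p=\dist(a_j,S)$. The triangle inequality gives
\begin{equation}\label{eq:tri}
|\dist(p,S)-r_p|\le x_p.
\end{equation}
Call $L_j=|C_j|\cost(a_j,S)$ the \emph{load} of $a_j$. We measure errors relative to
\begin{equation}\label{eq:Phi}
\Phi_S=\cost(P,A)+\sum_jL_j\ \le\ 3\cost(P,A)+2\cost(P,S)\ \le\ 5\alpha\cost(P,S),
\end{equation}
where we used $r_p^2\le2x_p^2+2\cost(p,S)$. If $\Phi_S=0$, then every point has cost zero by~\eqref{eq:tri}, and there is nothing to prove. From now on $S$ ranges over the sets with $\Phi_S>0$.

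\medskip\noindent
\textbf{Far and Close Points.}
A point $p$ is \emph{far} from $S$ if $x_p\le\theta r_p$, and \emph{close} to $S$ otherwise. Define
\[
u_S(p)=\mathbf 1[p\text{ is close to }S]\,\big(\cost(p,S)-r_p^2\big),\qquad f_S(p)=r_p^2+u_S(p).
\]
Thus $f_S(p)$ equals $\cost(p,S)$ for close points and $r_p^2$ for far points. By~\eqref{eq:tri}, every $p\in P$ satisfies
\begin{equation}\label{eq:surrogate}
(1-\theta)^2f_S(p)\le\cost(p,S)\le(1+\theta)^2f_S(p).
\end{equation}
So it is enough for $\Omega$ to preserve the sum of $f_S$. Lemma~\ref{lem:size} handles the term $r_p^2$. For the term $u_S$, define the \emph{residual vector} $v^S\in\R^m$ by
\[
v^S_i=w_{q_i}u_S(q_i)/\Phi_S .
\]

\begin{lemma}[Bound on the Gaussian Process]\label{lem:gauss}
For every fixed sample $\Omega$,
\[
\E_g\sup_S|\ip g{v^S}|=O\Big(\sqrt{(4+\eta)(kT+k')\ln^3(m)/m}\Big).
\]
\end{lemma}

We prove Lemma~\ref{lem:gauss} in Sections~\ref{sec:heavy}--\ref{sec:gauss}, after deducing the theorem from it.

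\begin{proof}[of Theorem~\ref{thm:main}]
Let $\Psi_S=\big|\sum_iw_{q_i}f_S(q_i)-\sum_{p\in P}f_S(p)\big|$. The terms $r_p^2$ contribute $\big|\sum_j(W_j-|C_j|)\cost(a_j,S)\big|\le\eta\Phi_S$. For the terms $u_S(p)$, apply Fact~1 to $\phi_S(p)=w_pu_S(p)/\Phi_S$, noting that $\sum_i\E\phi_S(q_i)=\sum_pu_S(p)/\Phi_S$. Lemmas~\ref{lem:size} and~\ref{lem:gauss}, with $\E\sqrt{4+\eta}\le\sqrt6$, then give
\[
\E\sup_S\frac{\Psi_S}{\Phi_S}\le\E\eta+\sqrt{2\pi}\,\E\sup_S|\ip g{v^S}|=O\Big(\sqrt{(kT+k')\ln^3(m)/m}\Big).
\]
By~\eqref{eq:m}, this is at most $\delta\theta/(5\alpha)$ when $c_0$ is large. By Markov's inequality and~\eqref{eq:Phi}, with probability at least $1-\delta$ we have $\Psi_S\le\theta\cost(P,S)$ for all $S$. In that case, applying~\eqref{eq:surrogate} on $\Omega$ and on $P$ gives
\[
(1-\theta)^2\big((1+\theta)^{-2}-\theta\big)\le\frac{\cost_\Omega(P,S)}{\cost(P,S)}\le(1+\theta)^2\big((1-\theta)^{-2}+\theta\big).
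\]
As $\theta\le1/10$, both ends are within $10\theta=\varepsilon$ of $1$. \qed
\end{proof}

\subsection{Adding the Heaviest Centers}\label{sec:heavy}

Let $H_S\subseteq A$ consist of the $T$ centers of largest load, with ties broken arbitrarily. The next lemma is the reason for our choice of $T$.

\begin{lemma}[Heaviest Centers]\label{lem:heavy}
If $p$ is close to $S$, then $w_p\cost(p,S\cup H_S)\le16T\Phi_S/m$.
\end{lemma}
\begin{proof}
Let $p\in C_j$. By~\eqref{eq:weights} we have $w_px_p^2\le4\Phi_S/m$, which settles the case $a_j\in H_S$. Otherwise $L_j\le\Phi_S/T$. From~\eqref{eq:weights} and from the closeness of $p$ we get
\[
w_pr_p^2\le\frac{4k'L_j}{m}\le\frac{k'}{T}\cdot\frac{4\Phi_S}{m}
\qquad\text{and}\qquad
w_pr_p^2\le\theta^{-2}w_px_p^2\le\theta^{-2}\cdot\frac{4\Phi_S}{m}.
\]
So $w_pr_p^2\le4T\Phi_S/m$ by~\eqref{eq:T}. The claim follows from $\cost(p,S)\le2x_p^2+2r_p^2$. \qed
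\end{proof}

\subsection{Approximating Cost Vectors}

From here on $\Omega$ is fixed. Let $Q=A\cup\{q_1,\dots,q_m\}$, so that $|Q|\le2m$. A function $\psi:Q\to\R$ is \emph{$t$-sparse} if
\[
\psi(q)=\|q\|^2+\min_{1\le l\le k}\big(\ip{y_l}{q}+z_l\big),
\]
where each $z_l$ is real and each $y_l$ is a linear combination of at most $t$ points of $Q$. The greedy projection of~\cite{CLSSS22} shows that costs are nearly sparse.

\begin{lemma}[Sparse Approximation]\label{lem:approx}
For every set $S$ of $k$ centers, nonempty $H\subseteq Q$ and integer $D\ge1$, there is an $(|H|+1+16D)$-sparse $\psi$ with
\[
\big(\psi(q)-\cost(q,S)\big)^2\le\cost(q,S)\cost(q,S\cup H)/D\qquad\text{for all }q\in Q.
\]
\end{lemma}
\begin{proof}
Let $\gamma=D^{-1/2}$. Fix $s\in S$, let $q^*$ be a point of $Q$ closest to $s$, and put $\rho=\|s-q^*\|$. Start with the affine hull $F$ of $H\cup\{q^*\}$. Let $y$ always denote the orthogonal projection of $s$ on the current $F$. As long as some $q\in Q$ violates
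\begin{equation}\label{eq:greedy}
|\ip{q-y}{s-y}|\le\tfrac14\gamma\rho\dist(q,F),
\end{equation}
replace $F$ by the affine hull of $F\cup\{q\}$.

Since $s-y$ is orthogonal to $F$, a violating point $q$ lies outside $F$. Let $e$ be the unit vector pointing to $q$ from its projection on $F$. Then $\ip{q-y}{s-y}=\dist(q,F)\ip e{s-y}$, so $|\ip e{s-y}|>\gamma\rho/4$. The new flat contains the line $y+\R e$, so $\dist(s,F)^2$ drops by more than $\rho^2/(16D)$. It was at most $\rho^2$ initially, so there are at most $16D$ steps. The final $y$ is thus a combination of at most $|H|+1+16D$ points of $Q$.

Put $\psi_s(q)=\|q-y\|^2+\|y-s\|^2$. Then $\psi=\min_{s\in S}\psi_s$ has the required sparsity. Fix $q\in Q$, and let $\kappa=\dist(q,H)$ and $\tau=\|q-s\|$. We have $\rho\le\tau$, hence $\|q-q^*\|\le2\tau$ and $\dist(q,F)\le2\min(\tau,\kappa)$. By~\eqref{eq:greedy},
\[
|\psi_s(q)-\tau^2|=2|\ip{q-y}{s-y}|\le\gamma\tau\min(\tau,\kappa).
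\]
So $\psi_s(q)$ lies between the two values $\tau\big(\tau\pm\gamma\min(\tau,\kappa)\big)$. Both are nondecreasing in $\tau\ge0$, because $\gamma\le1$. Minimizing over $s\in S$ therefore puts $\psi(q)$ between the same two values at $\tau=\dist(q,S)$. There $\min(\tau,\kappa)=\dist(q,S\cup H)$, which is the claim. \qed
\end{proof}

Sparse functions give vectors that lie in few subspaces of low dimension.

\begin{definition}[Complexity]
A set $U\subseteq\R^m$ has \emph{complexity at most $N$} if it is covered by at most $e^N$ linear subspaces, each of dimension at most $N$.
\end{definition}

\begin{lemma}[Counting Subspaces]\label{lem:count}
For an integer $t\ge1$, let $U(t)$ be the set of vectors in $\R^m$ with coordinates
\[
c\,w_{q_i}\mathbf 1[q_i\text{ is close to }S]\,\big(\psi(q_i)-r_{q_i}^2\big),
\]
over all $c\in\R$, all $S$ and all $t$-sparse $\psi$. Then $U(t)$ has complexity $O((kt+k')\ln m)$.
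\end{lemma}
\begin{proof}
We fix three pieces of discrete data.
\begin{enumerate}
\item \emph{The close samples.} In each cluster these are the samples whose value $x_{q_i}$ exceeds a threshold. This leaves at most $(m+1)^{k'}$ choices.
\item \emph{For each $y_l$, a list of $t$ points of $Q$ whose span contains it.} There are at most $(2m)^{kt}$ choices. Let $\xi\in\R^{k(t+1)}$ collect the coefficients of all the $y_l$ and the numbers $z_l$. Each $\lambda_{i,l}(\xi)=\ip{y_l}{q_i}+z_l$ is now a fixed linear form in $\xi$.
\item \emph{For each $i$, the first index $l$ minimizing $\lambda_{i,l}(\xi)$.} These indices are determined by which of the $mk^2$ forms $\lambda_{i,l}-\lambda_{i,l'}$ are nonnegative at $\xi$. By Fact~2 there are at most $(mk^2+1)^{k(t+1)}$ choices.
\end{enumerate}
Given these data, the vector is a fixed linear function of $c$, of $c\xi$, and of the $k'$ numbers $c\cdot\cost(a_j,S)$. It therefore lies in a fixed subspace of dimension at most $1+k(t+1)+k'$. Since $k\le m$, the total number of choices is $\exp(O((kt+k')\ln m))$. \qed
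\end{proof}

\subsection{Bound on the Gaussian Process}\label{sec:gauss}

The last ingredient is the usual chaining argument, with subspaces in place of net points.

\begin{lemma}[Chaining]\label{lem:chain}
Let $N\ge1$, and let $V\subset\R^m$ consist of vectors of norm at most $R$. Suppose that for each integer $h\ge0$ there is a set $U_h$ of complexity at most $2^hN$ such that every $v\in V$ has some $v^h\in U_h$ with $\|v-v^h\|\le2^{-h/2}R$. Then $\E\sup_{v\in V}|\ip gv|=O(R\sqrt N\ln m)$.
\end{lemma}
\begin{proof}
First let $U$ have complexity at most $M$, and let $\Pi$ range over the orthogonal projections on its covering subspaces. We have $\E e^{\|\Pi g\|^2/4}=2^{\operatorname{rank}(\Pi)/2}\le e^M$. By Jensen's inequality, $\E\max_\Pi\|\Pi g\|^2\le4\ln(e^M\cdot e^M)=8M$. Hence, for every $\sigma\ge0$,
\begin{equation}\label{eq:width}
\E\sup_{u\in U,\ \|u\|\le\sigma}|\ip gu|\le\sigma\,\E\max_\Pi\|\Pi g\|\le\sigma\sqrt{8M}.
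\end{equation}
Let $h^*=\lceil\log_2m\rceil$. The space $\R^m$ has complexity at most $m\le2^{h^*}N$, so we may take $U_{h^*}=\R^m$ and $v^{h^*}=v$. With $U_{-1}=\{0\}$ and $v^{-1}=0$, we get $v=\sum_{h=0}^{h^*}(v^h-v^{h-1})$. The $h$-th term has norm at most $3\cdot2^{-h/2}R$. It lies in the difference set $U_h-U_{h-1}$, which is covered by pairwise sums of subspaces and so has complexity at most $2^{h+1}N$. By~\eqref{eq:width}, each of the $h^*+1$ terms contributes at most $12R\sqrt N$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:gauss}]
We check the hypotheses of Lemma~\ref{lem:chain} for $V=\{v^S\}$, with
\[
R^2=32(4+\eta)/m,\qquad N=O((kT+k')\ln m).
\]
Fix $S$, and abbreviate $w_{q_i},x_{q_i},r_{q_i}$ to $w_i,x_i,r_i$. By~\eqref{eq:weights} and the definition of $\eta$,
\begin{equation}\label{eq:total}
\sum_iw_i(x_i^2+r_i^2)\le4\cost(P,A)+(1+\eta)\sum_jL_j\le(4+\eta)\Phi_S.
\end{equation}

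\emph{Norm.} By~\eqref{eq:tri}, $u_S(q_i)^2\le x_i^2(x_i+2r_i)^2\le5x_i^2(x_i^2+r_i^2)$. Using $w_ix_i^2\le4\Phi_S/m$ and~\eqref{eq:total},
\[
\|v^S\|^2\le\frac5{\Phi_S^2}\sum_iw_ix_i^2\cdot w_i(x_i^2+r_i^2)\le\frac{20(4+\eta)}m\le R^2.
\]

\emph{Approximation.} For $h\ge0$ let $U_h=U(18\cdot2^hT)$. This set does not depend on $S$, and by Lemma~\ref{lem:count} it has complexity at most $2^hN$. Take $\psi$ from Lemma~\ref{lem:approx} with $H=H_S$ and $D=2^hT$. Replacing $\cost(q_i,S)$ by $\psi(q_i)$ in the definition of $v^S$ gives a vector $v^{S,h}\in U_h$. It satisfies
\begin{align*}
\|v^S-v^{S,h}\|^2
&\le\frac1{2^hT\,\Phi_S^2}\sum_{i:\ q_i\text{ close}}w_i\cost(q_i,S\cup H_S)\cdot w_i\cost(q_i,S)\\
&\le\frac1{2^hT\,\Phi_S^2}\cdot\frac{16T\Phi_S}m\cdot2(4+\eta)\Phi_S\ =\ 2^{-h}R^2.
\end{align*}
The second line uses Lemma~\ref{lem:heavy} for the first factor of each term, and $\cost(q_i,S)\le2(x_i^2+r_i^2)$ with~\eqref{eq:total} for the second. Lemma~\ref{lem:chain} now gives Lemma~\ref{lem:gauss}, and the proof of Theorem~\ref{thm:main} is complete. \qed
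\end{proof}

\end{document}
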